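# Martingale Characterization and Deterministic Policy Gradient in Continuous Time without Smoothness or Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time deterministic policy gradient (DPG) methods train their critic through a martingale characterization of the value function and the advantage rate, due to Cheng, Guo and Zhang. That theorem presupposes a $C^{1,2}$ value function and restarts the system from every time, state and nearby action. For stochastic policies, the smoothness hypothesis has since been removed when the noise is elliptic and independent of the action.

We remove it for Lipschitz deterministic policies and noise that may be degenerate and action dependent. For Borel rewards and Borel candidates, a martingale condition along one exploratory process is necessary and sufficient. We then show that the advantage rate can fail to exist, already for a linear system and one ReLU unit. For locally Lipschitz rewards, we construct a substitute for its action gradient that always exists. This substitute gives the DPG formula and is the unique solution of a first-order martingale condition. For $C^1$ dynamics, bounded approximate solutions of that condition give consistent policy gradients.

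## 1 Introduction

Martingale conditions are the main tool for model-free reinforcement learning (RL) in continuous time. They identify the value function and the advantage rate of a policy from observed states, actions and rewards [14]. Cheng, Guo and Zhang [10] developed this approach for deterministic policies. They express the policy gradient through the action derivative of the advantage rate [10, Proposition 3.1] and characterize that rate by a martingale condition with local exploration [10, Theorem 3.2]. Their framework has been extended to time-inconsistent, mean-field, Hawkes and reflected models [13, 9, 5, 6].

**Issues with smoothness.** The results of [10] assume that both the value function and its candidate are $C^{1,2}$. The versions in [5, 6, 13] also work with classical solutions. An agent cannot verify this assumption, and it can fail when a ReLU policy controls a system with degenerate noise. The robotic experiments of [10], where noise enters through the forces, combine these two features.

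**Nonsmooth theory and its limits.** The closest later work is that of Asero, Bandini, Cosso and Perelli [1]. They characterize the $q$-function of a Borel stochastic policy with Borel rewards, using a single behavior policy. Their diffusion coefficient is locally uniformly elliptic and independent of the action. The Hessian then cancels from the advantage rate, and Girsanov's theorem relates all behavior policies. Neither fact is available for general noise.

Gradient formulas under smoothness conditions appear in [12, 21], and [21] leaves ReLU coefficients to case-by-case verification. Bo, Huang and Wang [7] learn a Hamiltonian gradient directly, for $C^2$ models and policies. This leaves the following question.

> What does the martingale condition identify when the value function is not smooth and the noise is degenerate and controlled?

**Our work.** We answer this question with no ellipticity or structural condition on the noise.

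- *Exact characterization.* Theorem 3.2 drops the entire differentiability assumption of [10], allows Borel rewards and candidates, and uses one exploratory process. It is an equivalence. Proposition 3.4 shows that the original formulation with restarts also holds for continuous candidates.
- *First-order characterization.* The exact condition may have no solution (Example 1). For locally Lipschitz rewards, Theorem 3.5 gives a relaxed condition that always has a solution. It determines exactly the quantity needed in the DPG formula, which we prove in the same generality (Proposition 3.1).
- *Approximate critics.* Theorem 4.1 shows that approximate solutions of the relaxed condition recover the true policy gradient in the limit.

Our policies are Lipschitz in the state, as in [10], so the results of [1] are not a special case of ours.

The proofs use the energy method for degenerate equations [19] and commutator estimates in the manner of DiPerna–Lions [11] and Le Bris–Lions [16]. Absolute continuity along Lipschitz flows goes back to Bouleau and Hirsch [8], whose results were used for a maximum principle in [2]. We prove the weighted forms of these tools that we need and claim no priority for the methods. In discrete time, critics that are linear in the action perturbation appear in [20, 3].

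**Notations.** The operators $\nabla$ and $D^2$ act on $x\in\mathbb R^n$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix any $m>n+4$ and set
$$w=\langle x\rangle^{-m},\qquad \mathfrak m=w\,dx,\qquad H=L^2(\mathfrak m),\qquad \mathcal H=L^2(0,T;H).$$
The norm of $H$ is $\|\cdot\|$. Any given polynomial growth is covered by taking $m$ large. We write $v(t)=v(t,\cdot)$.

For a Lipschitz vector field $s$ and $v\in L^2_{\rm loc}$, the expression $s\cdot\nabla v$ denotes the distribution $\operatorname{div}(sv)-v\operatorname{div}s$. A matrix field $S$ has columns $S_k$, and $S^\top\nabla v=(S_k\cdot\nabla v)_k$.

## 2 Problem Formulation

Let $W$ be an $n$-dimensional Brownian motion and $\xi_0$ an independent square-integrable random variable. A control $\alpha$ with values in $\mathbb R^d$ drives
$$dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dW_t,\qquad X_0=\xi_0. \tag{2.1}$$
For $\phi\in\mathbb R^p$, let $X^\phi$ be the solution under the feedback $\alpha_t=\mu_\phi(t,X_t)$. With a discount rate $\beta\ge0$, define
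$$V^\phi(t,x)=\mathbb E\Big[\int_t^Te^{-\beta(s-t)}r\big(s,X^\phi_s,\mu_\phi(s,X_s^\phi)\big)ds+e^{-\beta(T-t)}g(X_T^\phi)\,\Big|\,X_t^\phi=x\Big]$$
and $J(\phi)=\mathbb E V^\phi(0,\xi_0)$.

**Assumption 1.** The functions $b,\sigma,r,g,\mu_\phi$ are Borel, and:

1. $b$ and $\sigma$ are Lipschitz in $(x,a)$ and bounded at $(x,a)=(0,0)$, uniformly in $t$.
2. $r$ is continuous in $a$, and $|r(t,x,a)|+|g(x)|\le C(1+|x|^2+|a|^2)$.
3. $\mu_\phi$ is Lipschitz in $x$ and bounded at $x=0$, uniformly in $t$ and locally uniformly in $\phi$.

This is the well-posedness assumption of [10], with less continuity. For fixed $\phi$, a function $f(t,x,a)$ and an offset $u\in\mathbb R^d$, write
$$f^u(t,x)=f(t,x,\mu_\phi(t,x)+u).$$

Call a Borel pair $(B,S)$ of functions of $(t,x)$ a *Lipschitz pair with constant $\kappa$* if both are $\kappa$-Lipschitz in $x$ and bounded by $\kappa$ at $x=0$. Its generator is $Lv=B\cdot\nabla v+\frac12\operatorname{Tr}(SS^\top D^2v)$. Whenever $v$ and $S^\top\nabla v$ are in $L^2_{\rm loc}$, we define the distribution $Lv$ by
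$$\langle Lv,\varphi\rangle=\int\Big(c_0[\varphi]\,v+\sum_{k=1}^nc_k[\varphi]\,S_k\cdot\nabla v\Big)dx. \tag{2.2}$$
Here, with $Q(f,s)=\operatorname{Tr}(\nabla f\,\nabla s)-\operatorname{div}f\operatorname{div}s$,
$$c_0[\varphi]=-\operatorname{div}(\varphi B)+\tfrac12\sum_kQ(\varphi S_k,S_k),\qquad c_k[\varphi]=-\tfrac12\big(\operatorname{div}(\varphi S_k)+\varphi\operatorname{div}S_k\big).$$
Only first derivatives of $B$ and $S$ occur. By Lemma 5.1, this extends the usual generator. We write $L^u$ for the generator of $(b^u,\sigma^u)$.

## 3 Main Theoretical Results

### 3.1 DPG Formula for Lipschitz Policies

In the smooth case, the advantage rate of [10] is
$$A^\phi(t,x,a)=\partial_tV^\phi-\beta V^\phi+b\cdot\nabla V^\phi+\tfrac12\operatorname{Tr}(\sigma\sigma^\top D^2V^\phi)+r. \tag{3.1}$$
Its derivative at $a=\mu_\phi(t,x)$ involves the Hessian only through $D^2V^\phi\,\sigma^0$. This product is a function under conditions on the data alone.

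**Assumption 2.** The functions $b,\sigma,r$ are differentiable in $a$, and
$$|r(t,x,a)-r(t,x',a')|+|g(x)-g(x')|\le C(1+|x|+|x'|+|a|+|a'|)(|x-x'|+|a-a'|).$$
On each bounded set of parameters, $|\mu_\phi-\mu_{\phi'}|\le C\langle x\rangle|\phi-\phi'|$.

Call $\phi$ *regular* if $\phi'\mapsto\mu_{\phi'}(t,x)$ is differentiable at $\phi$ for a.e. $(t,x)$. Almost every $\phi$ is regular, by the theorems of Rademacher and Fubini. ReLU networks satisfy the policy conditions in both assumptions.

**Proposition 3.1.** *Suppose Assumptions 1 and 2 hold.*

1. *For every $\phi$, $V^\phi$ is locally Lipschitz in $x$. The distributions $Z_{ik}=\sigma_k^0\cdot\nabla\partial_iV^\phi$ satisfy $\langle x\rangle Z\in\mathcal H$. Hence the vector field*
$$G^\phi_l=(\partial_{a_l}r)^0+(\partial_{a_l}b)^0\cdot\nabla V^\phi+\operatorname{Tr}\big(Z^\top(\partial_{a_l}\sigma)^0\big),\qquad l=1,\dots,d,$$
*satisfies $\langle x\rangle G^\phi\in\mathcal H$.*
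2. *Suppose $\phi$ is regular and $X_t^\phi$ has a density for every $t\in(0,T]$. Then $J$ is differentiable at $\phi$, and*
$$\partial_\phi J(\phi)=\mathbb E\int_0^Te^{-\beta t}\big(\partial_\phi\mu_\phi^\top G^\phi\big)(t,X^\phi_t)\,dt. \tag{3.2}$$
3. *The density condition holds for every $\sigma$ if $\xi_0$ has a density. It holds for every $\xi_0$ if $\sigma$ is everywhere invertible.*

For smooth $V^\phi$, we have $G^\phi=(\partial_aA^\phi)^0$, and (3.2) is the formula of [10]. Examples 1 and 2 show that the density condition and the Lipschitz condition on the rewards cannot be dropped.

### 3.2 Martingale Characterization of the Advantage Rate

We say that *the advantage rate exists at offset $u$* if $(\sigma^u)^\top\nabla V^\phi\in\mathcal H$ and the distribution
$$A^{\phi,u}=\partial_tV^\phi-\beta V^\phi+L^uV^\phi+r^u$$
belongs to $\mathcal H$. Under the assumptions of [10], it exists and equals (3.1) at $a=\mu_\phi(t,x)+u$.

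The data are generated by adding piecewise constant noise to the feedback policy.

**Assumption 3.** Fix a grid $0=t_0<\dots<t_N=T$, where $N=1$ is allowed.

1. $\eta_t=\zeta_i$ on $[t_i,t_{i+1})$, where the $\zeta_i$ are i.i.d. with a centered law $\lambda$. The support $K$ of $\lambda$ lies in the closed unit ball, contains $0$ and spans $\mathbb R^d$.
2. The initial state of the data has a law $\nu$ such that $d\nu/d\mathfrak m$ is in $H$ and positive a.e. The initial state, $W$ and $\eta$ are independent.

Any nondegenerate Gaussian $\nu$ qualifies. For $\epsilon\in(0,1]$, let $X^\epsilon$ solve (2.1) with initial law $\nu$ and control
$$\alpha^\epsilon_t=\mu_\phi(t,X^\epsilon_t)+\epsilon\eta_t.$$
Let $\mathbb F=(\mathcal F_t)$ be generated by the initial state, $W$ and $\eta$.

A *candidate at level $\epsilon$* is a pair of Borel functions $(\hat V,\hat q)$ such that $\hat V(t)\in H$ for all $t$, the map $u\mapsto\hat q^u$ is continuous from $\{|u|\le\epsilon\}$ to $\mathcal H$, and
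$$\hat V(T)=g,\qquad \hat q^0=0. \tag{3.3}$$
Set
$$M_t^\epsilon=e^{-\beta t}\hat V(t,X_t^\epsilon)+\int_0^te^{-\beta s}(r-\hat q)(s,X_s^\epsilon,\alpha_s^\epsilon)\,ds. \tag{3.4}$$
We require no path regularity of a martingale.

**Theorem 3.2.** *Suppose Assumptions 1 and 3 hold. Fix $\phi$, $\epsilon\in(0,1]$ and a candidate at level $\epsilon$. The following are equivalent.*

1. *$M^\epsilon$ is an $\mathbb F$-martingale.*
2. *For every $t$, $\hat V(t)=V^\phi(t)$ a.e. For every $u\in\epsilon K$, the advantage rate exists at offset $u$, and $\hat q^u=A^{\phi,u}$ a.e.*

The next result gives conditions under which a solution exists. Write $\Sigma=\sigma\sigma^\top$.

**Proposition 3.3.** *Suppose Assumption 1 holds. The advantage rate exists for $|u|\le\epsilon$, and is continuous in $u$ with values in $\mathcal H$, in each of these cases:*

1. *Assumption 2 holds, and $\Sigma^u\preceq\Lambda\Sigma^0$ for some constant $\Lambda$ and all $|u|\le\epsilon$.*
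2. *$\sigma$ does not depend on $a$, and $b^u-b^0=\sigma\theta^u$ with $\theta^u$ bounded uniformly over $|u|\le\epsilon$.*

The first case covers all uncontrolled noise, including $\sigma=0$, and all uniformly elliptic controlled noise. The second is the drift structure of [1], without ellipticity.

If restarts are available, the conclusion holds pointwise. The following statement contains [10, Theorem 3.2]. Its proof applies to any action set.

**Proposition 3.4.** *Suppose Assumption 1 holds and $b,\sigma,r,g,\mu_\phi$ are continuous. Let $\hat V,\hat q$ be continuous and satisfy (3.3), with $\hat V$ of polynomial growth. For every $t<T$, every $x$, and every $a$ in a neighborhood $\mathcal O_{t,x}$ of $\mu_\phi(t,x)$, suppose there is a square-integrable progressive control with $\lim_{s\downarrow t}\alpha_s=a$ a.s. that makes the process (3.4), restarted at $(t,x)$, a martingale.*

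*Then $\hat V=V^\phi$ everywhere. If $V^\phi$ is $C^{1,2}$ near $(t,x)$, then $\hat q(t,x,\cdot)=A^\phi(t,x,\cdot)$ on $\mathcal O_{t,x}$.*

### 3.3 A First-Order Martingale Characterization

If exploration creates noise in a direction where the policy has none, the exact condition may have no solution.

**Example 1.** Let $n=1$, $d=2$, $b=a_1$, $\sigma=a_2$, $r=0$, $g(x)=x$ and $\beta=0$. Take $\mu_\phi=(x^++\phi,0)$. At $\phi=0$, the value is $V=e^{T-t}x$ for $x\ge0$ and $V=x$ for $x<0$. Hence
$$\partial_tV+L^uV=u_1\partial_xV+\tfrac12u_2^2(e^{T-t}-1)\delta_0(dx).$$
This is not a function when $u_2\ne0$. Since $K$ spans $\mathbb R^2$, Theorem 3.2 shows that no candidate makes $M^\epsilon$ a martingale, for any $\epsilon$. Nevertheless, $G^\phi=(\partial_xV,0)$ is well defined.

If $\xi_0=0$, then $J(\phi)=(e^T-1)\phi$ for $\phi\ge0$ and $J(\phi)=T\phi$ for $\phi\le0$. Thus Proposition 3.1(2) fails without its density condition.

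We therefore impose the martingale property only to first order in the exploration amplitude. Define the *defect*
$$\Delta_t^\epsilon=\mathbb E[M^\epsilon_T-M^\epsilon_t\mid\mathcal F_t].$$

**Theorem 3.5.** *Suppose Assumptions 1–3 hold and fix $\phi$. Let $(\hat V,\hat q)$ be a candidate at some level, with $\|\hat q^u-\hat G\cdot u\|_{\mathcal H}=o(|u|)$ for a vector field $\hat G\in\mathcal H$. The following are equivalent.*

1. *For every $t$, $\Delta^\epsilon_t/\epsilon\to0$ in probability as $\epsilon\to0$.*
2. *For every $t$, $\hat V(t)=V^\phi(t)$ a.e., and $\hat G=G^\phi$ a.e.*

*In particular, the pair $\hat V=V^\phi$, $\hat q=G^\phi\cdot(a-\mu_\phi)$ always satisfies condition 1.*

**Example 2.** Hölder rewards do not suffice for a gradient theory. Let $n=d=1$, $b=a$, $\sigma=r=0$, $\beta=0$ and $\mu_\phi\equiv\phi$. Put $h_\gamma(x)=\sum_{j\ge1}2^{-\gamma j}\cos(2^jx)$. For $\gamma\in(0,1)$, this Weierstrass function is $\gamma$-Hölder and nowhere differentiable.

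Take $g=h_\gamma$. Give $\xi_0$ the density $(1+ch_{\gamma'})/2\pi$ on $[0,2\pi]$, where $0<\gamma'<1-\gamma$ and $c>0$ is small. Then $J(\phi)=\frac c2h_{\gamma+\gamma'}(T\phi)$ is nowhere differentiable.

## 4 Analysis of Approximate Critics

A trained critic depends on the exploration level and has a nonzero defect. For candidates of the form $\hat q=\hat G\cdot(a-\mu_\phi)$, consider the population loss
$$\mathcal E_\epsilon(\hat V,\hat G)=\frac1\epsilon\int_0^T\mathbb E|\Delta^\epsilon_t|\,dt.$$

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $b,\sigma$ are $C^1$ in $(x,a)$.*

1. *$\mathcal E_\epsilon(V^\phi,G^\phi)\to0$ as $\epsilon\to0$.*
2. *If $\epsilon_j\to0$, $\sup_j\|\hat G_j\|_{\mathcal H}<\infty$ and $\mathcal E_{\epsilon_j}(\hat V_j,\hat G_j)\to0$, then $\hat G_j\to G^\phi$ weakly in $\mathcal H$.*
3. *If, in addition, $\phi$ is regular and $\xi_0$ has a density $p_0$ with $\int\langle x\rangle^{m+2}p_0^2\,dx<\infty$, then*
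$$\mathbb E\int_0^Te^{-\beta t}\big(\partial_\phi\mu_\phi^\top\hat G_j\big)(t,X_t^\phi)\,dt\longrightarrow\partial_\phi J(\phi).$$

Thus approximate minimizers of $\mathcal E_\epsilon$ subject to $\|\hat G\|_{\mathcal H}\le R$ give consistent gradients whenever $R\ge\|G^\phi\|_{\mathcal H}$. The policy is still only Lipschitz, and the system of Example 1 is covered.

## 5 Proofs of Main Results

Multiplying $r,V^\phi,\hat V,\hat q$ by $e^{-\beta t}$ and $g$ by $e^{-\beta T}$, we may assume $\beta=0$. We write $V,G,\mu$ for $V^\phi,G^\phi,\mu_\phi$. The standard moment and stability estimates for Lipschitz SDEs [15, Chapter 2] are used freely.

### 5.1 Linear Equations with Lipschitz Coefficients

Let $H^1=\{v\in H:\langle x\rangle\nabla v\in H\}$, with its Hilbert norm $\|\cdot\|_1$. Cutoff and mollification show that $C_c^\infty$ is dense in $H^1$. Let $H^{-1}$ be its dual, with the pairing $(F,\varphi)=\langle F,\varphi w\rangle$ that extends the inner product of $H$. Set
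$$\mathcal W=\{v\in L^2(0,T;H^1):\partial_tv\in L^2(0,T;H^{-1})\}.$$
Each $v\in\mathcal W$ has a version in $C([0,T];H)$, and $\frac d{dt}\|v\|^2=2(\partial_tv,v)$ [17].

For a Lipschitz pair $(B,S)$, let $P_{t,s}$ be the transition operators of its SDE, and let
$$\mathcal RF(t)=\int_t^TP_{t,s}F(s)\,ds.$$
Constants below depend on the pair only through $\kappa$. The lemmas also apply on subintervals of $[0,T]$, and are proved in Section 6.

**Lemma 5.1.** *For $v$ with $v,\nabla v\in L^2_{\rm loc}$, definition (2.2) agrees with*
$$\langle Lv,\varphi\rangle=\int\big(\varphi B-\tfrac12\operatorname{div}(\varphi SS^\top)\big)\cdot\nabla v\,dx. \tag{5.1}$$
*The operator $L:H^1\to H^{-1}$ is bounded. If $v\in\mathcal W$ and $\partial_tv+Lv+F=0$, then*
$$\sup_t\|v(t)\|^2+\|S^\top\nabla v\|_{\mathcal H}^2\le C\Big(\|v(T)\|^2+\int_0^T|(F,v)|\,dt\Big). \tag{5.2}$$
*If $F\in\mathcal H$, the integral may be replaced by $\|F\|_{\mathcal H}^2$. These statements hold for every weight exponent greater than $n$.*

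**Lemma 5.2.** *Let $f(t,x)$ and $h(x)$ be Borel and locally Lipschitz in $x$, with $|f|+|h|+\langle x\rangle(|\nabla f|+|\nabla h|)\le C\langle x\rangle^2$. Set $v(t)=P_{t,T}h+\mathcal Rf(t)$. Then*
$$|v|+\langle x\rangle|\nabla v|\le C\langle x\rangle^2,\qquad v\in\mathcal W\cap C([0,T];H),\qquad \partial_tv+Lv+f=0.$$
*Moreover, $\langle x\rangle S^\top\nabla\partial_iv\in\mathcal H$ for every $i$.*

**Lemma 5.3.** *For $f\in H$ and Borel $E\subset\mathbb R^n$,*
$$\|P_{t,s}f\|\le C\|f\|,\qquad C^{-1}\mathfrak m(E)^2\le\int P_{t,s}1_E\,d\mathfrak m\le C\,\mathfrak m(E)^{1/2}. \tag{5.3}$$
*If Lipschitz pairs $(B^j,S^j)$ with a common constant converge pointwise to $(B,S)$, then $P^j_{t,s}f\to P_{t,s}f$ and $\mathcal R^jF(t)\to\mathcal RF(t)$ in $H$, for all $f\in H$ and $F\in\mathcal H$.*

Write $v_\delta=\rho_\delta*v$ for mollification in $x$ by a standard kernel supported in the ball of radius $\delta\le1$.

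**Lemma 5.4.** *If $v,S^\top\nabla v\in\mathcal H$, then $S^\top\nabla v_\delta\to S^\top\nabla v$ and $Lv_\delta-(Lv)_\delta\to0$ in $\mathcal H$.*

**Lemma 5.5.** *Let $h\in H$ and $F\in\mathcal H$. The function $v(t)=P_{t,T}h+\mathcal RF(t)$ belongs to $C([0,T];H)$ and satisfies*
$$S^\top\nabla v\in\mathcal H,\qquad \partial_tv+Lv+F=0,\qquad v(T)=h. \tag{5.4}$$
*It obeys $\sup_t\|v(t)\|+\|S^\top\nabla v\|_{\mathcal H}\le C(\|h\|+\|F\|_{\mathcal H})$. It is the only weakly continuous map $[0,T]\to H$ satisfying (5.4).*

From here to the end of Section 5.6, $P$ and $\mathcal R$ without superscripts refer to the policy $\mu$.

### 5.2 Proof of Proposition 3.1

The next lemma replaces the application of Itô's formula to $V$.

**Lemma 5.6.** *Suppose Assumptions 1 and 2 hold. Along a sequence $\epsilon\to0$, let $\mu^\epsilon$ be Borel policies with a common Lipschitz constant in $x$, such that*
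$$|\mu^\epsilon-\mu|\le C_0\epsilon\langle x\rangle,\qquad(\mu^\epsilon-\mu)/\epsilon\to\dot\mu\quad\text{a.e.}$$
*Their values satisfy $|V^\epsilon-V|\le C\epsilon\langle x\rangle^2$, where $C$ depends on the sequence only through $C_0$ and the Lipschitz constant. For every $t$,*
$$\big(V^\epsilon(t)-V(t)\big)/\epsilon\to\mathcal R[G\cdot\dot\mu](t)\quad\text{in }H.$$

*Proof of Proposition 3.1.* Part 1 follows from Lemma 5.2 and the bound $|G|\le C(\langle x\rangle+|Z|)$.

The first assertion of part 3 follows from (5.3). The second follows by conditioning on $\xi_0$ and applying the Bouleau–Hirsch criterion [18, Theorem 2.3.1]. That criterion gives a density at positive times for an SDE with a Lipschitz pair of coefficients and an everywhere invertible diffusion matrix.

For part 2, we first prove integrability. Let $\psi$ be a smooth compactly supported vector field with $|\psi|\le\langle x\rangle$. For small $\epsilon$, the Lipschitz constant of $\mu+\epsilon\psi$ exceeds that of $\mu$ by at most one. Lemma 5.6 gives $|\mathcal R[G\cdot\psi](t)|\le C\langle x\rangle^2$ a.e., with $C$ independent of $\psi$ and $t$. Letting $\psi$ tend a.e. to $\langle x\rangle1_{G\ne0}G/|G|$, we get
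$$\mathcal R[\langle x\rangle|G|](t)\le C\langle x\rangle^2\quad\text{a.e.}$$
Evaluate this at $X_t^\phi$, take expectations, and let $t\downarrow0$. Since $|\partial_\phi\mu|\le C\langle x\rangle$, the integral in (3.2) converges absolutely.

Now let $\phi_j=\phi+\epsilon_je_j$, where $\epsilon_j\downarrow0$ and the unit vectors $e_j$ converge to $e$. We have $\mathbb E\sup_{\tau\le s}|X_\tau^{\phi_j}-X^\phi_\tau|^2\le C\epsilon_j^2s$. Split the objective at time $s>0$ and use the local Lipschitz bounds for $r$ and $V^{\phi_j}$. This gives
$$\big|J(\phi_j)-J(\phi)-\mathbb E(V^{\phi_j}-V)(s,X^\phi_s)\big|\le C\epsilon_j\sqrt s.$$
By Lemma 5.6 and the density condition, $\epsilon_j^{-1}(V^{\phi_j}-V)(s,X_s^\phi)$ converges in probability to $\mathcal R[G\cdot\partial_\phi\mu\,e](s,X_s^\phi)$. It is dominated by $C\langle X_s^\phi\rangle^2$, so the expectations converge.

Letting $j\to\infty$ and then $s\downarrow0$, the quotient $(J(\phi_j)-J(\phi))/\epsilon_j$ tends to the right side of (3.2) paired with $e$. Compactness of the unit sphere gives differentiability. ∎

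### 5.3 Proof of Theorem 3.2

**Lemma 5.7.** *Suppose Assumptions 1 and 3 hold, and let $t<T$. Then $\mathbb E|f(X_t^\epsilon,\eta_t)|\le C\|f\|_{L^2(\mathfrak m\otimes\lambda)}$, uniformly in $t$ and $\epsilon$. For any $\epsilon_j\in(0,1]$ and Borel $f_j$,*
$$f_j(X_t^{\epsilon_j},\eta_t)\to0\text{ in probability}\iff f_j\to0\text{ in }\mathfrak m\otimes\lambda\text{-measure}.$$
*In particular, the law of $(X_t^\epsilon,\eta_t)$ is equivalent to $\mathfrak m\otimes\lambda$.*

*Proof of Theorem 3.2.* Put $F^u=r^u-\hat q^u$, and let $P^u$ denote the transition operators of $(b^u,\sigma^u)$. The map $u\mapsto F^u$ is continuous into $\mathcal H$, so $M^\epsilon$ is integrable by Lemma 5.7. For $t\in[t_i,t_{i+1})$, define
$$U(t,u)=P^u_{t,t_{i+1}}\hat V(t_{i+1})+\int_t^{t_{i+1}}P^u_{t,s}F^u(s)\,ds.$$
The Markov property gives
$$\mathbb E[M^\epsilon_{t_{i+1}}-M^\epsilon_t\mid\mathcal F_t]=\big(U(t,\epsilon\zeta_i)-\hat V(t)\big)(X_t^\epsilon).$$
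By the tower property, $M^\epsilon$ is a martingale exactly when these variables vanish for all $t<T$. By Lemma 5.7, this means $U(t,\epsilon z)=\hat V(t)$ in $H$ for $\lambda$-a.e. $z$. Lemma 5.3 shows that $u\mapsto U(t,u)$ is continuous into $H$. Condition 1 is therefore equivalent to
$$U(t,u)=\hat V(t)\quad\text{for all }t<T\text{ and }u\in\epsilon K. \tag{5.5}$$

Assume (5.5). Taking $u=0$ and inducting backward from $\hat V(T)=g$ gives $\hat V(t)=V(t)$ for every $t$. For any $u\in\epsilon K$, concatenating (5.5) over the grid then gives
$$V(t)=P^u_{t,T}g+\int_t^TP^u_{t,s}F^u(s)\,ds.$$
By Lemma 5.5, $(\sigma^u)^\top\nabla V\in\mathcal H$ and $\partial_tV+L^uV+r^u=\hat q^u$. This is condition 2.

Conversely, assume condition 2. Lemma 5.5 at offset zero shows that $V\in C([0,T];H)$. On each grid interval, $V$ solves (5.4) with generator $L^u$, source $F^u$ and terminal value $V(t_{i+1})$. The uniqueness assertion of Lemma 5.5 gives (5.5). ∎

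### 5.4 Proofs of Propositions 3.3 and 3.4

*Proof of Proposition 3.3.* Lemma 5.5 gives $(\sigma^0)^\top\nabla V\in\mathcal H$ and $A^{\phi,0}=0$.

In case 1, $V\in L^2(0,T;H^1)$, so $(\sigma^u)^\top\nabla V\in\mathcal H$. Let $\Gamma^u=(\sigma^0)^\dagger\sigma^u$, where $\dagger$ denotes the pseudoinverse. This matrix is Borel and continuous in $u$. The hypothesis gives $\sigma^u=\sigma^0\Gamma^u$ and $\Gamma^u(\Gamma^u)^\top\preceq\Lambda I$.

Lemma 5.4, applied to each $\partial_iV$, gives $D^2V_\delta\,\sigma^0\to Z$ in $\mathcal H$. Passing to the limit in $(L^u-L^0)V_\delta$, we obtain
$$A^{\phi,u}=r^u-r^0+(b^u-b^0)\cdot\nabla V+\tfrac12\operatorname{Tr}\big((\sigma^u)^\top Z\Gamma^u-(\sigma^0)^\top Z\big).$$
This is pointwise continuous in $u$ and dominated by $C(\langle x\rangle^2+\langle x\rangle|Z|)\in\mathcal H$.

In case 2, replace $\theta^u$ by $\sigma^\dagger(b^u-b^0)$, which is still bounded and is continuous in $u$. Lemma 5.4 gives $A^{\phi,u}=r^u-r^0+\theta^u\cdot\sigma^\top\nabla V$. Dominated convergence again gives continuity. ∎

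*Proof of Proposition 3.4.* Suppose $\varphi$ is $C^{1,2}$ near $(t,x)$ and $\hat V-\varphi$ has a local maximum equal to zero there. Fix $a\in\mathcal O_{t,x}$ and its control. Let $\tau$ be the infimum of the times $s>t$ at which $(s,X_s,\alpha_s)$ lies outside a small ball around $(t,x,a)$. Then $\tau>t$ a.s.

The restarted martingale has continuous paths. Optional stopping and Itô's formula for $\varphi$ give, for small $h>0$,
$$0\le\mathbb E\int_t^{\tau\wedge(t+h)}\Big(\partial_t\varphi+b\cdot\nabla\varphi+\tfrac12\operatorname{Tr}(\Sigma D^2\varphi)+r-\hat q\Big)(s,X_s,\alpha_s)\,ds.$$
Divide by $h$ and let $h\downarrow0$. By bounded convergence, the integrand is nonnegative at $(t,x,a)$. At a local minimum it is nonpositive.

Taking $a=\mu(t,x)$ shows that $\hat V$ is a viscosity solution of $\partial_tv+L^0v+r^0=0$ with $v(T)=g$. For a continuous Lipschitz pair and continuous data of polynomial growth, the Feynman–Kac expectation is the only continuous viscosity solution of polynomial growth [4]. Hence $\hat V=V$. Where $V$ is $C^{1,2}$, take $\varphi=V$ in both inequalities. ∎

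### 5.5 Proof of Theorem 3.5

For a fixed path $\eta$, let $V^{\epsilon\eta}$ and $\mathcal R^{\epsilon\eta}$ correspond to the policy $\mu+\epsilon\eta$. Fix $t\in[t_i,t_{i+1})$. Let $\mathbb E_z$ denote averaging over the later noises with $\zeta_i=z$. The Markov property gives $\Delta_t^\epsilon=D_t^\epsilon(X^\epsilon_t,\eta_t)$, where
$$D^\epsilon_t(\cdot,z)=\mathbb E_z\big[V^{\epsilon\eta}(t)-\mathcal R^{\epsilon\eta}[\hat q^{\epsilon\eta}](t)\big]-\hat V(t).$$
Apply Lemma 5.6 for each path $\eta$, and use its uniform bound for dominated convergence in $\eta$. Together with the expansion of $\hat q$, this gives
$$D_t^\epsilon=V(t)-\hat V(t)+\epsilon y_t^\epsilon+o(\epsilon)\quad\text{in }L^2(\mathfrak m\otimes\lambda), \tag{5.6}$$
where
$$y_t^\epsilon(\cdot,z)=\mathbb E_z\big[\mathcal R[G\cdot\eta](t)-\mathcal R^{\epsilon\eta}[\hat G\cdot\eta](t)\big].$$
The later noises are centered. Lemma 5.3 therefore gives, in the same space,
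$$y_t^\epsilon\to z\cdot Y(t),\qquad Y(t)=\int_t^{t_{i+1}}P_{t,s}(G-\hat G)(s)\,ds. \tag{5.7}$$

By Lemma 5.7, condition 1 says that $D_t^\epsilon/\epsilon\to0$ in measure for every $t<T$. This follows from condition 2 by (5.6) and (5.7).

Conversely, condition 1 and (5.6) first give $\hat V(t)=V(t)$. They then give $z\cdot Y(t)=0$ for $\lambda$-a.e. $z$. Since $K$ spans $\mathbb R^d$, we have $Y(t)=0$ for every $t$. By Lemma 5.5, $\partial_tY+L^0Y+G-\hat G=0$ on each grid interval. Hence $\hat G=G$. ∎

### 5.6 Proof of Theorem 4.1

**Lemma 5.8.** *In the convergence statement of Lemma 5.3, suppose also that $(\nabla B^j,\nabla S^j)\to(\nabla B,\nabla S)$ a.e. If $F^j\to F$ weakly in $\mathcal H$, then $\mathcal R^jF^j(t)\to\mathcal RF(t)$ weakly in $H$ for every $t$.*

*Proof of Theorem 4.1.* For the pair $(V,G)$, the $L^2(\mathfrak m\otimes\lambda)$ norm of $D_t^\epsilon/\epsilon$ is bounded uniformly in $t$ and $\epsilon$. It tends to zero by (5.6) and (5.7). Lemma 5.7 and dominated convergence prove part 1.

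For part 2, pass from any subsequence to a further one along which $\hat G_j$ has a weak limit $\hat G$, and the normalized defects tend to zero in probability for a.e. $t$. Fix such a $t$. Let $y_j$ be the term $y_t^{\epsilon_j}$ for the $j$th candidate. These functions are bounded in $L^2(\mathfrak m\otimes\lambda)$.

Since $\hat q_j$ is linear in the offset, the remainder in (5.6) does not depend on the candidate. The term $V-\hat V_j$ does not depend on $z$. Thus Lemma 5.7 gives
$$y_j(x,z)-y_j(x,z')\to0$$
in $\mathfrak m\otimes\lambda\otimes\lambda$-measure, and hence weakly in $L^2$.

For each $\eta$, the $C^1$ assumption and the chain rule show that the spatial gradients of $(b^{\epsilon_j\eta},\sigma^{\epsilon_j\eta})$ converge a.e. to those of $(b^0,\sigma^0)$. Lemma 5.8 and dominated convergence give $y_j\to z\cdot Y(t)$ weakly, with $Y$ as in (5.7).

It follows that $(z-z')\cdot Y(t)=0$ for a.e. $(z,z')$. Averaging over $z'$ and using the spanning condition gives $Y(t)=0$ for a.e. $t$. As before, Lemma 5.5 gives $\hat G=G$. The whole sequence therefore converges weakly to $G$.

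For part 3, apply (5.3) with weight exponent $m+2$. By Cauchy–Schwarz,
$$\mathbb E\int_0^T\langle X_t^\phi\rangle|F(t,X_t^\phi)|\,dt\le C\Big(\int\langle x\rangle^{m+2}p_0^2\,dx\Big)^{1/2}\|F\|_{\mathcal H}.$$
Thus the right side of (3.2) is a bounded linear functional of $G\in\mathcal H$. Part 2 and Proposition 3.1 finish the proof. ∎

## 6 Proofs of Technical Lemmas

### 6.1 Proof of Lemma 5.1

Let $v$ be smooth, $s$ a Lipschitz vector field, and $f$ a compactly supported Lipschitz vector field. We claim that
$$\int f^\top D^2v\,s=\int\Big(-\operatorname{div}f\;s\cdot\nabla v-\operatorname{div}s\;f\cdot\nabla v+Q(f,s)\,v\Big). \tag{6.1}$$
By mollification, it suffices to treat smooth $s$. With summation over repeated indices, one integration by parts turns the left side into
$$-\int\operatorname{div}f\;s\cdot\nabla v-\int f_i\,\partial_is_j\,\partial_jv.$$
Two further integrations by parts give
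$$\int f_i\,\partial_is_j\,\partial_jv=-\int v\,\partial_jf_i\,\partial_is_j+\int\operatorname{div}(vf)\operatorname{div}s.$$
This proves (6.1).

Taking $f=\varphi S_k$ and $s=S_k$ shows that (2.2), like (5.1), gives the classical generator on smooth functions. Both expressions are continuous under local $L^2$ convergence of $(v,\nabla v)$, so they agree as claimed. Boundedness from $H^1$ to $H^{-1}$ follows from (5.1), linear growth, and $|\nabla w|\le Cw/\langle x\rangle$.

The same bounds give $|c_k[w]|\le Cw$ for $0\le k\le n$. Hence
$$\Big|\int Lz\,d\mathfrak m\Big|\le C\int(|z|+|S^\top\nabla z|)\,d\mathfrak m,\qquad z\in C_c^\infty. \tag{6.2}$$
Apply this to $z=v^2$, using $L(v^2)=2vLv+|S^\top\nabla v|^2$. Young's inequality gives
$$2(Lv,v)\le C\|v\|^2-\tfrac12\|S^\top\nabla v\|^2.$$
By density, this holds on $H^1$. Now (5.2) follows from $-\frac d{dt}\|v\|^2=2(Lv+F,v)$ and Gronwall's lemma. The version for $F\in\mathcal H$ follows from Young's inequality. ∎

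### 6.2 Proof of Lemma 5.2

The SDE estimates give the bounds on $v$ and $\nabla v$, and the continuity of $v$. Dominated convergence then gives $v\in C([0,T];H)$.

Mollify $B,S,f,h$ in all their variables, and multiply them by $\chi(x/j)$, where $\chi\in C_c^\infty$ equals one near zero. The resulting data $B^j,S^j,f^j,h^j$ obey the original bounds up to a fixed factor. They converge locally uniformly in $x$ for a.e. $t$, and $\nabla S^j\to\nabla S$ in $L^2_{\rm loc}$.

The corresponding functions $v^j$ are smooth classical solutions [15, Chapter 2]. They have compact support in $x$, since the process does not move outside the support of its coefficients. SDE stability gives $v^j\to v$ pointwise. The uniform gradient bound then gives $\nabla v^j\to\nabla v$ weakly in $L^2_{\rm loc}$. Passing to the limit in (5.1) proves the equation for $v$, and hence $v\in\mathcal W$.

Put $Z^j=D^2v^j\,S^j$. Differentiating the smooth equation gives
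$$(\partial_t+L^j)\partial_iv^j+\partial_if^j+\partial_iB^j\cdot\nabla v^j+\operatorname{Tr}\big((\partial_iS^j)^\top Z^j\big)=0.$$
The source term is bounded by $C(\langle x\rangle+|Z^j|)$, and $|\partial_iv^j|\le C\langle x\rangle$. Apply (5.2) with weight exponent $m-2$ and sum over $i$. Since $\langle x\rangle^2\in H$,
$$\|\langle x\rangle Z^j\|_{\mathcal H}^2\le C\big(1+\|\langle x\rangle Z^j\|_{\mathcal H}\big).$$
These norms are therefore bounded. Finally,
$$Z^j_{ik}=\operatorname{div}(S^j_k\,\partial_iv^j)-\partial_iv^j\operatorname{div}S^j_k\longrightarrow S_k\cdot\nabla\partial_iv$$
in distributions. Weak compactness proves the last assertion. ∎

### 6.3 Proof of Lemma 5.3

For $f\in C_c^\infty$, Lemmas 5.1 and 5.2 give $\|P_{t,s}f\|\le C\|f\|$. Monotone approximation gives the upper bound in (5.3) for open $E$. Outer regularity extends it to Borel $E$. In particular, $P_{t,s}$ respects a.e. equality.

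For $f\in H$, approximate $|f|$ in $H$ and a.e. by nonnegative functions in $C_c^\infty$. Fatou's lemma gives $\|P_{t,s}|f|\,\|\le C\|f\|$.

For the lower bound, take $0\le f\in C_c^\infty$. Let $v^j(\tau)=P^j_{\tau,s}f$, with the smooth coefficients of Section 6.2, and set $z=(v^j+\delta)^{1/2}$. Then
$$\partial_\tau z+L^jz=-\frac{|(S^j)^\top\nabla z|^2}{2z}.$$
Applying (6.2) to $z-\sqrt\delta$, we obtain
$$\frac d{d\tau}\int z\,d\mathfrak m\le\int\Big(Cz+C|(S^j)^\top\nabla z|-\frac{|(S^j)^\top\nabla z|^2}{2z}\Big)d\mathfrak m\le C'\int z\,d\mathfrak m.$$
Use Gronwall's lemma on $[t,s]$, and let $j\to\infty$ and $\delta\to0$. This gives
$$\int\sqrt f\,d\mathfrak m\le C\int\sqrt{P_{t,s}f}\,d\mathfrak m\le C\Big(\int P_{t,s}f\,d\mathfrak m\Big)^{1/2}.$$
Letting $f\to1_E$ in $H$, with $0\le f\le1$, proves the lower bound.

The convergence $P^j_{t,s}f\to P_{t,s}f$ in the statement follows from SDE stability for $f\in C_c^\infty$. The uniform operator bound extends it to $H$. Dominated convergence in $s$ gives the assertion for $\mathcal R^j$. ∎

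### 6.4 Proof of Lemma 5.4

We first work at a fixed time. The operators
$$\mathcal M_\delta v(x)=\delta^{-n}\int_{|y-x|\le\delta}|v(y)|\,dy$$
are bounded on $H$, uniformly in $\delta\le1$, because the values of $w$ on any unit ball are comparable.

Fix $x$ and put $\varphi(y)=\rho_\delta(x-y)$ and $e_k(y)=S_k(x)-S_k(y)$. On the support of $\varphi$, we have $|e_k|\le C\delta$ and $|\nabla(\varphi e_k)|\le C\delta^{-n}$. The first-order commutator is
$$S_k\cdot\nabla v_\delta(x)-(S_k\cdot\nabla v)_\delta(x)=-\int v\operatorname{div}(\varphi e_k)\,dy.$$
It is bounded by $C\mathcal M_\delta v(x)$. It tends to zero in $H$ for $v\in C_c^\infty$, and hence for all $v\in H$.

Let $\mathcal D=\{v\in H:S^\top\nabla v\in H\}$, with its graph norm. We have shown that $v_\delta\to v$ in $\mathcal D$. Also, $S^\top\nabla[\chi(\cdot/j)]$ is uniformly bounded and tends to zero pointwise. Thus $C_c^\infty$ is dense in $\mathcal D$.

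For $v\in C_c^\infty$, the commutator $\mathcal C_\delta v=Lv_\delta-(Lv)_\delta$ is
$$\mathcal C_\delta v(x)=\int\varphi\Big((B(x)-B)\cdot\nabla v+\sum_k\big(e_k^\top D^2v\,S_k+\tfrac12e_k^\top D^2v\,e_k\big)\Big)dy.$$
The drift term is bounded by $C\mathcal M_\delta v(x)$, as above. For the other terms, apply (6.1) with $f=\varphi e_k$, once with $s=S_k$ and once with $s=e_k$. The resulting terms containing $v$ or $S_k\cdot\nabla v$ have coefficients bounded by $C\delta^{-n}$.

The remaining terms contain $e_k\cdot\nabla v$. Since $\operatorname{div}e_k=-\operatorname{div}S_k$, their total coefficient is
$$-\varphi\operatorname{div}S_k-\tfrac12\big(\operatorname{div}(\varphi e_k)+\varphi\operatorname{div}e_k\big)=-\tfrac12e_k\cdot\nabla\varphi.$$
The derivatives of $S_k$ have cancelled, so we may integrate by parts once more. The result is $\frac12\int v\operatorname{div}((e_k\cdot\nabla\varphi)e_k)\,dy$, whose kernel is also bounded by $C\delta^{-n}$. We conclude that
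$$|\mathcal C_\delta v|\le C\mathcal M_\delta\big(|v|+|S^\top\nabla v|\big).$$
For fixed $x$ and $\delta$, both sides are continuous on $\mathcal D$, by (2.2). The bound therefore holds on $\mathcal D$. Since $\mathcal C_\delta v\to0$ in $H$ for $v\in C_c^\infty$, the same is true for all $v\in\mathcal D$.

Under the hypotheses of the lemma, $v(t)$ belongs to the graph space of $S(t)$ for a.e. $t$. All constants are uniform in $t$, so dominated convergence completes the proof. ∎

### 6.5 Proof of Lemma 5.5

Approximate $(h,F)$ in $H\times\mathcal H$ by smooth compactly supported data. By Lemmas 5.1 and 5.2, the corresponding solutions $v^j$ are Cauchy in $C([0,T];H)$, and $S^\top\nabla v^j$ is Cauchy in $\mathcal H$. Lemma 5.3 identifies the first limit as $v$. The second is $S^\top\nabla v$, by convergence in distributions. Passing to the limit in (2.2) and in the energy estimate gives (5.4) and the bound.

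For uniqueness, let $y$ be a weakly continuous solution with zero data. Then
$$\partial_ty_\delta+Ly_\delta=\mathcal C_\delta y,\qquad y_\delta(T)=0.$$
Since $\nabla y_\delta\in\mathcal H$, the function $y_\delta$ belongs to the space $\mathcal W$ with weight exponent $m+2$. Being weakly continuous, it equals its continuous version at every time. Lemmas 5.1 and 5.4 give
$$\sup_t\|\langle x\rangle^{-1}y_\delta(t)\|\le C\|\mathcal C_\delta y\|_{\mathcal H}\to0.$$
Hence $y=0$. ∎

### 6.6 Proof of Lemma 5.6

The pointwise bound follows from SDE stability and Assumption 2. Let $B^\epsilon,S^\epsilon,f^\epsilon$ be the drift, diffusion coefficient and running reward under $\mu^\epsilon$. Let $L^\epsilon,\mathcal R^\epsilon$ be the associated operators. Omit the superscript for $\mu$.

Put $\Theta=S^\epsilon-S$, so that $|\Theta|\le C\epsilon\langle x\rangle$ and $|\nabla\Theta|\le C$. Define
$$F^\epsilon=\epsilon^{-1}\big(f^\epsilon-f+(B^\epsilon-B)\cdot\nabla V+\operatorname{Tr}(\Theta^\top Z)\big),\qquad N^\epsilon v=\tfrac12\operatorname{Tr}(\Theta\Theta^\top D^2v).$$
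Then $F^\epsilon\to G\cdot\dot\mu$ a.e., and $|F^\epsilon|\le C(\langle x\rangle^2+\langle x\rangle|Z|)$. So the convergence also holds in $\mathcal H$.

Expand $(L^\epsilon-L)V_\delta$ and use $D^2V_\delta\,S\to Z$, which follows from Lemma 5.4. Subtracting the equations for $V^\epsilon$ and $V$ then gives
$$(\partial_t+L^\epsilon)(V^\epsilon-V)+\epsilon F^\epsilon+N^\epsilon V=0.$$
The last term need not be a function. However, (5.1) gives
$$|(N^\epsilon v,\varphi)|\le C\|v\|_1\big(\epsilon^2\|\varphi\|_1+\epsilon\|\varphi\|\big),\qquad v,\varphi\in H^1. \tag{6.3}$$

Fix $\gamma\in(0,1)$. Choose $\psi,F\in C_c^\infty((0,T)\times\mathbb R^n)$ such that
$$\|V-\psi\|_{L^2(0,T;H^1)}\le\gamma,\qquad\|G\cdot\dot\mu-F\|_{\mathcal H}\le\gamma.$$
By Lemma 5.2, the function $y=V^\epsilon-V-\epsilon\mathcal R^\epsilon F$ belongs to $\mathcal W$. It vanishes at $T$ and solves
$$(\partial_t+L^\epsilon)y+\epsilon(F^\epsilon-F)+N^\epsilon\psi+N^\epsilon(V-\psi)=0.$$
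Moreover, $\|y\|_{L^2(0,T;H^1)}\le C+C_F\epsilon$ and $\|N^\epsilon\psi\|_{\mathcal H}\le C_\psi\epsilon^2$.

Take $\epsilon$ so small that $C_F\epsilon\le1$, $C_\psi\epsilon\le\gamma$ and $\|F^\epsilon-F\|_{\mathcal H}\le2\gamma$. With $\bar y=\sup_t\|y(t)\|$, estimates (5.2) and (6.3) give
$$\bar y^2\le C\gamma(\epsilon\bar y+\epsilon^2),$$
where $C$ does not depend on $\gamma$. Hence $\bar y\le C\sqrt\gamma\,\epsilon$. By Lemma 5.3, $\mathcal R^\epsilon F(t)\to\mathcal RF(t)$, and therefore
$$\limsup_{\epsilon\to0}\big\|\epsilon^{-1}(V^\epsilon-V)(t)-\mathcal R[G\cdot\dot\mu](t)\big\|\le C\sqrt\gamma.$$
Let $\gamma\to0$. ∎

### 6.7 Proof of Lemma 5.7

Conditionally on $\eta$, the state solves an SDE with the Lipschitz pair $(b^{\epsilon\eta},\sigma^{\epsilon\eta})$. Its constant is uniform in $\epsilon$ and $\eta$. The first assertion follows from (5.3), Cauchy–Schwarz and $d\nu/d\mathfrak m\in H$.

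For Borel sets $E_j\subset\mathbb R^n\times K$, put $p_j(x)=\mathbb P((X_t^{\epsilon_j},\eta_t)\in E_j\mid X_0=x)$. Apply (5.3) to the sections of $E_j$ and average over $\eta$. Jensen's inequality gives
$$C^{-1}(\mathfrak m\otimes\lambda)(E_j)^2\le\int p_j\,d\mathfrak m\le C(\mathfrak m\otimes\lambda)(E_j)^{1/2}.$$
The finite measures $\nu$ and $\mathfrak m$ are equivalent, and $0\le p_j\le1$. Thus $\int p_j\,d\nu\to0$ if and only if $\int p_j\,d\mathfrak m\to0$. Take $E_j=\{|f_j|>c\}$ for each $c>0$. ∎

### 6.8 Proof of Lemma 5.8

Set $y^j=\mathcal R^jF^j$. By Lemma 5.5, both $\sup_t\|y^j(t)\|$ and $\|(S^j)^\top\nabla y^j\|_{\mathcal H}$ are bounded. By (2.2), for each $\varphi\in C_c^\infty$ the derivative of $t\mapsto\int y^j(t)\varphi\,dx$ is bounded in $L^2(0,T)$.

The Arzelà–Ascoli theorem and a diagonal argument now apply. Every subsequence has a further subsequence with $y^j(t)\to y(t)$ weakly in $H$ for all $t$, where $y$ is weakly continuous and $y(T)=0$.

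Since $\operatorname{div}S_k^j$ converges boundedly a.e., we have $(S^j)^\top\nabla y^j\to S^\top\nabla y$ in distributions, and hence weakly in $\mathcal H$. The coefficients $c_k^j[\varphi]$ also converge boundedly a.e. Thus $y$ solves (5.4) with data $(0,F)$. Lemma 5.5 gives $y=\mathcal RF$, so the whole sequence converges. ∎

## 7 Conclusion

The martingale characterization for deterministic policies needs neither smoothness nor ellipticity, and one exploratory process suffices. The exact condition can fail to have a solution, because the advantage rate need not be a function. For locally Lipschitz rewards, its first-order version is always solvable and identifies the vector field in the DPG formula. These results concern population quantities under continuously applied feedback. Convergence rates, sampling error and time discretization are not addressed.
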